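# SUPERMODULAR GAMES WITH A SHARED SUBMODULAR CONSTRAINT: EXISTENCE AND APPROXIMATION OF EQUILIBRIUM POINTS

Claude

*Autonomous unpublished manuscript*

Supermodular games are studied on sets of feasible joint strategies that need be neither lattices nor convex. For compact sets of real strategies and continuous payoffs with increasing differences, a pure equilibrium point is shown to exist under any satisfiable shared constraint $g\le 0$ in which $g$ is continuous, submodular, and increasing or decreasing in each variable. One linear inequality with coefficients of arbitrary signs is a particular case, whereas two may leave no equilibrium. For binary strategies, submodularity of $g$ is equivalent to existence under all satisfiable affine perturbations of the constraint involving two additional players. The general theorem also admits certain vector strategies, and noncompact sets that contain a compact set closed under one-sided best responses. An alternating Round–Robin algorithm gives approximate equilibrium points. For finite sets of real strategies and an additive constraint, it gives an exact one in polynomially many moves.

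*Keywords:* supermodular game, shared constraint, submodular function, generalized Nash equilibrium, Round–Robin optimization

*Classification:* 91A10

## 1. INTRODUCTION

The subject of this paper is a game with strategic complementarities whose players share a resource. Flores-Hernández and Montes-de-Oca [6], motivated by a queueing game of Yao [20], weakened the compactness usually required of the set of feasible joint strategies. They kept the requirement that this set be a sublattice. That requirement holds for the capacity condition $\lambda\le\mu$ between one source and one server. It already fails for two sources and two servers, since the set

$$\lambda_1+\lambda_2\le\mu_1+\mu_2$$

is closed under neither lattice operation. Best responses then need not be increasing, because one source can crowd out the other.

The main result, in its simplest form, is the following (Corollary 3.5).

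> *Let each player choose from a compact subset of $\mathbb R$, and let the payoffs be continuous with increasing differences. Let $g$ be continuous, submodular, and monotone in each variable, in either direction. If the shared constraint $g(x)\le0$ can be satisfied, then the game has a pure equilibrium point.*

The antecedents fall into three groups.

The first is the theory of supermodular games [12, 13, 17, 18, 19], with applications to queues and power control in [1, 6, 20]. It uses sublattices or ascending feasible sets. Recent work weakens the order structure of the individual strategy sets [3] or the complementarity of the payoffs [21], but it still derives existence from a monotonicity property of best responses.

The second begins with Debreu [4] and Rosen [15] (see the survey [5] and the extension [10]). It allows general shared constraints, but each player must face a convex, or quasiconvex, optimization problem.

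The third concerns nonconvex and integer games with shared constraints. There, existence is known in the presence of a potential function [16], and characterizations and search methods are given in [8, 9].

None of these results gives the statement above, even for binary strategies and one linear inequality with coefficients of both signs.

The proof alternates ascending and descending phases of improvement. In finite games without a shared constraint, monotone improvement paths are a known tool [7, 11], and one phase in each direction suffices (see also Neary [14]). With a shared constraint, arbitrarily many phases may be necessary (Example 4.4). The new observation is that every phase after the first either ends at an equilibrium point or ends with strictly more slack in the constraint than the preceding one. Thus the constraint function serves as a potential for whole phases, although the game need not have a potential.

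Section 2 contains the results needed on constrained optimization problems. Section 3 proves the existence theorem, applies it to linear constraints and to queues, and examines the necessity of its hypotheses. Section 4 presents the algorithm.

## 2. ONE-SIDED MAXIMIZERS IN CONSTRAINED OPTIMIZATION PROBLEMS

### 2.1. Terminology and a result on ordered sets

Euclidean spaces carry the componentwise order $\preceq$, with componentwise minimum $\wedge$ and maximum $\vee$. A *sublattice* is a set closed under both operations. A function $g$ on a sublattice is *submodular* if

$$g(x\wedge z)+g(x\vee z)\le g(x)+g(z)\quad\text{for all }x,z,$$

and *supermodular* if $-g$ is submodular. "Increasing" and "decreasing" are meant in the weak sense. The sum of the coordinates of $x$ is written $\sigma(x)$.

A correspondence $t\to L(t)$ is *lower hemicontinuous* if, whenever $t^k\to t$, $L(t^k)\ne\emptyset$ and $c\in L(t)$, there are $c^k\in L(t^k)$ with $c^k\to c$.

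The next lemma is a special case of the ordering principle of Brézis and Browder [2].

**Lemma 2.1.** A nonempty bounded set $Z\subset\mathbb R^m$ that contains the limits of its increasing sequences has a maximal element.

*Proof.* Take $x^0\in Z$. Given $x^k$, choose $x^{k+1}\succeq x^k$ in $Z$ with

$$\sigma(x^{k+1})\ge\sup\{\sigma(z):z\in Z,\ z\succeq x^k\}-2^{-k}.$$

The limit $y$ belongs to $Z$. If $z\in Z$ and $z\succeq y$, then $\sigma(z)\le\sigma(y)+2^{-k}$ for all $k$. Hence $z=y$. □

### 2.2. Persistence of one-sided optimality

Let $\mathbb L$ be a sublattice of a product of two Euclidean spaces. Its points are written $(t,a)$, where $t$ is a parameter and $a$ is an action. Let $F,g:\mathbb L\to\mathbb R$, and put

$$\mathbb K=\{(t,a)\in\mathbb L:g(t,a)\le0\},\qquad L(t)=\{a:(t,a)\in\mathbb L\},\qquad A(t)=\{a:(t,a)\in\mathbb K\}.$$

Each $L(t)$ is a sublattice. The problem is to maximize $F(t,\cdot)$ over $A(t)$.

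**Assumption 2.2.**

a) For all $(t,a),(t',c)\in\mathbb L$ with $t\preceq t'$,

$$F(t,a)+F(t',c)\le F(t,a\wedge c)+F(t',a\vee c).\tag{1}$$

b) $g$ is submodular on $\mathbb L$.

c) For each $t$, the function $\gamma=g(t,\cdot)$ satisfies on $L(t)$ one of the following two identities. Which one may depend on $t$.

- *Consumer case:* $\gamma(a\vee c)=\max\{\gamma(a),\gamma(c)\}$ for all $a,c$.
- *Supplier case:* $\gamma(a\wedge c)=\max\{\gamma(a),\gamma(c)\}$ for all $a,c$.

**Remark 2.3.** a) If the actions are real, or if $\mathbb L$ is the product of a parameter lattice and an action lattice, then (1) is the usual hypothesis: $F$ is supermodular in $a$ and has increasing differences in $(t,a)$.

b) The function $\gamma$ is increasing in the consumer case and decreasing in the supplier case. In both cases,

$$\max\{\gamma(a\wedge c),\gamma(a\vee c)\}\le\max\{\gamma(a),\gamma(c)\}.\tag{2}$$

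For real actions, Assumption 2.2 c) says only that $\gamma$ is monotone, which is automatic for two actions. For vector actions it holds, for instance, when $\gamma$ is a monotone function of one component.

c) The change $(t,a)\to(-t,-a)$ preserves Assumption 2.2. Therefore each result below has a dual, in which the order is reversed.

The number $s(t,a)=-g(t,a)$ is called the *slack*. The *cost* of replacing $a$ by $c\in L(t)$ is $g(t,c)-g(t,a)$. Note that

$$c\in A(t)\iff g(t,c)-g(t,a)\le s(t,a).\tag{3}$$

An *upper maximizer* at $(t,a)\in\mathbb K$ is a maximizer of $F(t,\cdot)$ over $\{c\in A(t):c\succeq a\}$. A *lower maximizer* is defined with $c\preceq a$.

For $r,\varepsilon\ge0$, let $B^-(r,\varepsilon)$ be the set of $(t,a)\in\mathbb L$ such that

$$F(t,c)\le F(t,a)+\varepsilon\quad\text{whenever }c\in L(t),\ c\preceq a,\ g(t,c)-g(t,a)\le r.$$

Thus no downward change of cost at most $r$ gains more than $\varepsilon$, whether or not that change is feasible. Define $B^+(r,\varepsilon)$ in the same way with $c\succeq a$. Both sets shrink as $r$ grows.

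**Lemma 2.4.** Suppose that Assumption 2.2 holds, and let $(t,a)\in B^-(r,\varepsilon)$.

a) If $t\preceq t'$ and $(t',a)\in\mathbb L$, then $(t',a)\in B^-(r,\varepsilon)$.

b) If $(t,a)\in\mathbb K$ and $b$ is an upper maximizer at $(t,a)$, then $(t,b)\in B^-(r,\varepsilon)$.

*Proof.* a) Let $c\in L(t')$ satisfy $c\preceq a$ and $g(t',c)-g(t',a)\le r$. The meet of $(t,a)$ and $(t',c)$ is $(t,c)$, which therefore lies in $\mathbb L$, and their join is $(t',a)$. Submodularity gives

$$g(t,c)-g(t,a)\le g(t',c)-g(t',a)\le r.$$

Hence, by (1),

$$F(t',c)-F(t',a)\le F(t,c)-F(t,a)\le\varepsilon.$$

b) Write $\gamma=g(t,\cdot)$. Let $c\in L(t)$ satisfy $c\preceq b$ and $\gamma(c)\le\gamma(b)+r$.

Since $a\preceq a\vee c\preceq b$, $\gamma$ is monotone, and $a,b\in A(t)$, it follows that $a\vee c\in A(t)$. Thus $F(t,a\vee c)\le F(t,b)$.

Moreover, $\gamma(a\wedge c)\le\gamma(a)+r$. In the consumer case this holds because $\gamma$ is increasing. In the supplier case $\gamma(b)\le\gamma(a)$, so

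$$\gamma(a\wedge c)=\max\{\gamma(a),\gamma(c)\}\le\gamma(a)+r.$$

Consequently $F(t,a\wedge c)\le F(t,a)+\varepsilon$. Now (1), with $t'=t$, yields

$$F(t,c)\le F(t,a\vee c)+F(t,a\wedge c)-F(t,a)\le F(t,b)+\varepsilon.\qquad\square$$

**Lemma 2.5.** Suppose that Assumption 2.2 holds, and let $(t,a)\in B^-(r,\varepsilon)\cap B^+(r,\varepsilon)$. Then $F(t,c)\le F(t,a)+2\varepsilon$ for every $c\in L(t)$ of cost at most $r$.

*Proof.* By (2), both $a\wedge c$ and $a\vee c$ have cost at most $r$. So each gains at most $\varepsilon$, and (1) gives the conclusion. □

**Lemma 2.6.** Suppose that Assumption 2.2 holds and that $F$ and $g$ are continuous. Let $(t^k,a^k)\to(t,a)$ in $\mathbb L$.

a) If the sequence is increasing and lies in $B^-(r,0)$, then $(t,a)\in B^-(r,0)$.

b) If $L(\cdot)$ is lower hemicontinuous, $(t^k,a^k)\in B^-(r_k,0)$ and $r_k\to r^*$, then $(t,a)\in B^-(r,0)$ for all $r\in[0,r^*)$.

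*Proof.* Put $\gamma=g(t,\cdot)$. Fix $c\in L(t)$ with $c\preceq a$ and $\gamma(c)-\gamma(a)\le r$.

a) Let $c^k=c\wedge a^k$. The meet and the join of $(t^k,a^k)$ and $(t,c)$ are $(t^k,c^k)$ and $(t,c\vee a^k)$. Hence

$$g(t^k,c^k)-g(t^k,a^k)\le\gamma(c)-\gamma(c\vee a^k).$$

Here $c\preceq c\vee a^k\preceq a$. The right side is therefore at most $0$ if $\gamma$ is increasing, and at most $\gamma(c)-\gamma(a)\le r$ if $\gamma$ is decreasing. In either case $F(t^k,c^k)\le F(t^k,a^k)$. Since $c^k\to c$, it follows that $F(t,c)\le F(t,a)$.

b) Choose $d^k\in L(t^k)$ with $d^k\to c$, and put $c^k=d^k\wedge a^k\in L(t^k)$. Then $c^k\preceq a^k$ and $c^k\to c$. The cost of $c^k$ at $(t^k,a^k)$ tends to $\gamma(c)-\gamma(a)<r^*$, so it is eventually at most $r_k$. Hence $F(t^k,c^k)\le F(t^k,a^k)$ for large $k$, and the conclusion follows by continuity. □

## 3. EQUILIBRIUM POINTS FOR GAMES WITH A SHARED CONSTRAINT

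### 3.1. Noncooperative games with a shared constraint

Let $N=\{1,\dots,n\}$ be the set of players. Player $i$ chooses $x_i\in\mathbb R^{m_i}$, and $m=\sum_i m_i$. As in [6], $(x_{-i},a)$ is the joint strategy obtained from $x$ when player $i$ changes to $a$.

Let $\mathbb L$ be a sublattice of $\mathbb R^m$, and let the payoffs $f_i$ and the constraint function $g$ be real functions on $\mathbb L$. The set of feasible joint strategies is

$$\mathbb K=\{x\in\mathbb L:g(x)\le0\}.$$

The sections of $\mathbb L$ and $\mathbb K$ at $x_{-i}$ are denoted by $L_i(x_{-i})$ and $A_i(x_{-i})$. A point $x\in\mathbb K$ is an *equilibrium point* if

$$f_i(x_{-i},a)\le f_i(x)\quad\text{for all }i\in N,\ a\in A_i(x_{-i}).$$

Section 2 is applied to player $i$ with $(t,a)=(x_{-i},x_i)$ and $F=f_i$.

**Assumption 3.1.** The functions $f_i$ and $g$ are continuous on $\mathbb L$, and Assumption 2.2 holds for every player.

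**Assumption 3.2.** There is a nonempty compact set $D\subset\mathbb K$ such that, at every $x\in D$, each player $i$ has an upper maximizer $b$ and a lower maximizer $c$ with $(x_{-i},b),(x_{-i},c)\in D$.

If $\mathbb K$ is nonempty and compact and the payoffs are continuous, one may take $D=\mathbb K$. In general, Assumption 3.2 is necessary for existence, since an equilibrium point by itself forms such a set $D$.

Let $S^-(r,\varepsilon)$ be the set of joint strategies that belong to $B^-(r,\varepsilon)$ for every player, and define $S^+(r,\varepsilon)$ likewise. Write $S^\pm(r)=S^\pm(r,0)$. Under Assumption 3.1, two facts follow from Section 2.

**(P)** If $x\in\mathbb K\cap S^-(r,\varepsilon)$ and one player changes to an upper maximizer, then the new joint strategy lies in $\mathbb K\cap S^-(r,\varepsilon)$.

This is Lemma 2.4 b) for the player who moves, and Lemma 2.4 a) for the others.

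**(E)** If $x\in\mathbb K$ and $x\in S^-(s(x))\cap S^+(s(x))$, then $x$ is an equilibrium point.

This is Lemma 2.5 combined with (3).

### 3.2. Existence of an equilibrium point

**Lemma 3.3.** Suppose that Assumptions 3.1 and 3.2 hold. Let $J\subset[0,\infty)$, possibly empty, and suppose that

$$Z=\{x\in D:x\in S^-(r)\text{ for all }r\in J\}$$

is nonempty. Then there is $y\in Z$ with $y\in S^+(s(y))$.

*Proof.* By the compactness of $D$ and Lemma 2.6 a), $Z$ contains the limits of its increasing sequences. Lemma 2.1 gives a maximal element $y$ of $Z$.

For a player $i$, choose an upper maximizer $b$ at $y$ with $(y_{-i},b)\in D$. By (P), this point lies in $Z$, so maximality gives $b=y_i$. Hence no feasible upward change is profitable at $y$. By (3), $y\in S^+(s(y))$. □

**Theorem 3.4.** Suppose that Assumptions 3.1 and 3.2 hold, together with one of the following conditions:

i) each correspondence $x_{-i}\to L_i(x_{-i})$ is lower hemicontinuous;

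ii) $g$ takes finitely many values on $D$.

Then $D$ contains an equilibrium point.

*Proof.* Consider the points of $D$ that are optimal in at least one direction:

$$Y=\{x\in D:x\in S^-(s(x))\ \text{or}\ x\in S^+(s(x))\}.$$

Lemma 3.3 with $J=\emptyset$ shows that $Y\neq\emptyset$. Put $s^*=\sup_{x\in Y}s(x)$, which is finite and nonnegative.

*Suppose first that the supremum is attained* at a point $x$. By duality, assume that $x\in S^-(s^*)$. Lemma 3.3 with $J=\{s^*\}$ gives

$$y\in D\cap S^-(s^*)\cap S^+(s(y)).$$

Then $y\in Y$, so $s(y)\le s^*$. It follows that $y\in S^-(s(y))$, and $y$ is an equilibrium point by (E).

*Suppose now that the supremum is not attained.* Then $s^*>0$ and condition ii) fails, so condition i) holds. Choose $x^k\in Y$ with $s(x^k)\to s^*$. Passing to a subsequence and using duality, assume that $x^k\in S^-(s(x^k))$ for all $k$ and that $x^k\to x\in D$.

By Lemma 2.6 b), $x\in S^-(r)$ for every $r\in J=[0,s^*)$. Lemma 3.3 gives a point $y\in D\cap S^+(s(y))$ that belongs to $S^-(r)$ for all $r\in J$. Again $y\in Y$. Since the supremum is not attained, $s(y)\in J$. Thus $y\in S^-(s(y))$, and (E) applies. □

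Condition i) concerns only the lattice $\mathbb L$. The feasible correspondences $A_i(\cdot)$ need not be lower hemicontinuous, and no constraint qualification is imposed on $g$.

**Corollary 3.5.** Let $X_1,\dots,X_n$ be compact subsets of $\mathbb R$, and let $X=\prod_iX_i$. Suppose that each $f_i$ is continuous on $X$ and has increasing differences in $(x_{-i},x_i)$. Let $g$ be continuous and submodular on $X$, and monotone in each variable when the others are fixed. If $\mathbb K=\{x\in X:g(x)\le0\}$ is nonempty, then the game has an equilibrium point.

*Proof.* Take $\mathbb L=X$ and $D=\mathbb K$. Assumption 3.1 holds by Remark 2.3, and the correspondences $L_i(\cdot)$ are constant. □

**Remark 3.6.** Corollary 3.5 covers every satisfiable constraint $\sum_iw_ix_i\le w_0$, with coefficients of any signs and with any mixture of discrete and continuous players. Such a constraint stays linear when some strategies $x_i$ are replaced by $-x_i$. So the conclusion also holds for games that acquire increasing differences after this replacement, for instance two-player games with decreasing differences.

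### 3.3. Systems of linear constraints

The next lemma is the classical ascent argument of [17], carried out with only one lattice operation on $\mathbb K$. Sections, one-sided maximizers and equilibrium points are defined from $\mathbb K$ as before.

**Lemma 3.7.** Let $X$ and the payoffs be as in Corollary 3.5. If $\mathbb K\subset X$ is nonempty, compact and closed under $\wedge$, then there is an equilibrium point. The same holds with $\vee$ in place of $\wedge$.

*Proof.* By duality it suffices to treat $\wedge$. Let $Z$ be the set of points of $\mathbb K$ at which no feasible downward change is profitable. A minimizer of $\sigma$ on $\mathbb K$ is the least element of $\mathbb K$, so it belongs to $Z$.

Let $x^k\in Z$ increase to $x$, and let $(x_{-i},c)\in\mathbb K$ with $c\le x_i$. The meet of this point with $x^k$ is feasible, so $f_i(x^k_{-i},c\wedge x_i^k)\le f_i(x^k)$. Taking limits shows that $x\in Z$. By Lemma 2.1, $Z$ has a maximal element $y$.

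Let $b$ be an upper maximizer of player $i$ at $y$, and put $z=(y_{-i},b)$. Since strategies are real and $y\in Z$, the strategy $b$ is a best response. If $j\ne i$, $c\le z_j$ and $(z_{-j},c)\in\mathbb K$, then $(y_{-j},c)=y\wedge(z_{-j},c)\in\mathbb K$, and

$$f_j(z_{-j},c)-f_j(z)\le f_j(y_{-j},c)-f_j(y)\le0.$$

Thus $z\in Z$, and so $b=y_i$. Hence every $y_i$ is a best response. □

**Theorem 3.8.** Let $X$ and the payoffs be as in Corollary 3.5, with the sets $X_i$ all finite or all intervals. Let $\mathbb K=\{x\in X:Wx\preceq w\}$ be nonempty. Suppose that the matrix $W$ does not have two *different* rows of which the first has at least two positive entries and the second at least two negative entries. Then there is an equilibrium point.

*Proof.* A row $v$ with at most one negative entry defines a set closed under $\wedge$. This is clear if it has none. If $v_j<0$ and, say, $x_j\le z_j$, then $v\cdot(x\wedge z)\le v\cdot x$. Dually, a row with at most one positive entry defines a set closed under $\vee$.

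If no row has two negative entries, or no row has two positive entries, Lemma 3.7 applies. Otherwise the hypothesis implies that all rows but one have at most one entry of each sign. Those rows define a sublattice $\mathbb L$ of $X$, and the remaining row defines an affine function $g$.

For finite $X_i$, condition ii) of Theorem 3.4 holds. For intervals, each nonempty $L_i(x_{-i})$ is an interval whose endpoints are maxima or minima of finitely many affine functions of $x_{-i}$, so condition i) holds. Apply Theorem 3.4 with $D=\mathbb K$. □

### 3.4. Examples and necessity of the hypotheses

**Example 3.9.** *Tandem queues with a common inventory bound.* Consider $k$ lines, each formed by two servers in tandem as in [6, 20]. Line $l$ has rates $\lambda_l<\mu_l$ and mean content $\lambda_l/(\mu_l-\lambda_l)$. The $2k$ servers are the players. Server $i$ selects its rate $x_i$ in a closed, possibly unbounded set $X_i\subset[\eta,\infty)$, where $\eta>0$. For a given $C>0$, put

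$$\mathbb L=\Big\{x\in\prod_iX_i:\lambda_l<\mu_l\text{ for all }l\Big\},\qquad g(x)=\sum_{l=1}^k\frac{\lambda_l}{\mu_l-\lambda_l}-C.$$

Revenues saturate at a level $M>0$:

$$f_i(x)=p_i\big(x\wedge(M,\dots,M)\big)-c_i(x_i).$$

Here $p_i$ is continuous and supermodular on $[0,M]^{2k}$. The operating cost $c_i$ is continuous on $[0,\infty)$ and increasing on $[M,\infty)$.

**Lemma 3.10.** If $\mathbb K\ne\emptyset$ in Example 3.9, then there is an equilibrium point.

*Proof.* The set $\mathbb L$ is a sublattice, and each $f_i$ is continuous and supermodular on it. The function $\lambda/(\mu-\lambda)$ increases in $\lambda$ and decreases in $\mu$. Its mixed derivative is $-(\lambda+\mu)/(\mu-\lambda)^3<0$. The rectangle spanned by two incomparable points of $\{0<\lambda<\mu\}$ lies in that region, so $g$ is submodular. This verifies Assumption 3.1. Since $\mathbb L$ is relatively open in $\prod_iX_i$, condition i) of Theorem 3.4 holds.

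Fix $x^0\in\mathbb K$. If $X_i$ is bounded, let $M_i=\max X_i$. Otherwise choose $M_i\in X_i$ with $M_i\ge\max\{M,x_i^0\}$. Put

$$D=\{x\in\mathbb K:x_i\le M_i\text{ for all }i\}.$$

On $\mathbb K$ one has $\mu_l-\lambda_l\ge\eta/C$. Hence $\mathbb K$ is closed, and $D$ is compact and nonempty. Lower maximizers exist and remain in $D$. If a rate $a>M_i$ is feasible for player $i$ at $x\in D$, then the intermediate rate $M_i$ is feasible and pays at least as much. So an upper maximizer can also be chosen within $D$, and Theorem 3.4 applies. □

The configuration excluded in Theorem 3.8 can destroy existence with only two inequalities.

**Example 3.11.** There are four players, with indices taken modulo 4. Either all $X_i=\{0,1\}$ or all $X_i=[0,1]$. The payoffs and the constraints are

$$f_i(x)=x_i(2x_{i-1}-1)-3x_i(1-x_i),\qquad x_1+x_3\le1,\qquad x_2+x_4\ge1.$$

**Lemma 3.12.** In Example 3.11 the payoffs have increasing differences, and there is no equilibrium point.

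*Proof.* The only interaction term is $2x_ix_{i-1}$, which gives the first assertion.

In the binary game, each player strictly prefers to copy the preceding one. An odd player $i$ is prevented from switching only when $x_i=0$ and $x_{i+2}=1$. An even player $i$ is prevented only when $x_i=1$ and $x_{i+2}=0$.

Suppose that $x$ is an equilibrium point. Constant vectors are infeasible, so $x_{i-1}=1$ and $x_i=0$ for some $i$. This player must be prevented from switching, so $i$ is odd and $x_{i+2}=1$. Player $i+1$ is free to switch, because $x_{i+3}=x_{i-1}=1$. Hence $x_{i+1}=x_i=0$. But then player $i+2$ can profitably switch to $0$, a contradiction.

In the game on intervals, $f_i$ is strictly convex in $x_i$. Suppose that $x$ is an equilibrium point.

- If $i$ is odd and $x_i>0$, comparison with the feasible strategy $0$ gives $x_i\ge2/3$. Then $x_{i+2}\le1/3$, so $x_{i+2}=0$ by the same comparison. All of $[0,1]$ is now feasible for player $i$, and strict convexity forces $x_i=1$.
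- If $i$ is even and $x_i<1$, comparison with $1$ gives $x_i\le1/3$. In the same way, $x_{i+2}=1$ and then $x_i=0$.

Thus $x$ would be an equilibrium point of the binary game. □

For binary strategies, this example gives a converse to the existence theorem.

**Theorem 3.13.** For a function $g:\{0,1\}^n\to\mathbb R$, the following statements are equivalent.

i) $g$ is submodular.

ii) For every affine function $\ell$ on $\mathbb R^{n+2}$ such that

$$\mathbb K=\{x\in\{0,1\}^{n+2}:g(x_1,\dots,x_n)+\ell(x)\le0\}\ne\emptyset,$$

and for all payoffs with increasing differences on $\{0,1\}^{n+2}$, the game on $\mathbb K$ has an equilibrium point.

*Proof.* If i) holds, then $g+\ell$ is submodular, and monotonicity in each variable is automatic. Corollary 3.5 gives ii).

If i) fails, then $g$ has a positive mixed second difference $\Delta$ on some two-dimensional face of the cube. Let $x_i,x_j$ be the free variables of this face, and let $\bar x_h$ be the fixed values of the others. Choose an affine function $\ell_0$ such that $g+\ell_0=\Delta x_ix_j$ on the face, and put

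$$\ell(x)=\ell_0(x)+M\sum_{h\le n,\ h\ne i,j}|x_h-\bar x_h|+\frac\Delta2\,(1-x_{n+1}-x_{n+2}).$$

On binary vectors this expression agrees with an affine function. For large $M$, feasibility forces $x_h=\bar x_h$ for all the fixed variables. The constraint then says exactly that $x_i+x_j\le1$ and $x_{n+1}+x_{n+2}\ge1$.

Give players $i,\,n+1,\,j,\,n+2$ the payoffs of players $1,2,3,4$ in Example 3.11, and give the others zero payoffs. By Lemma 3.12, statement ii) fails. □

**Remark 3.14.** Assumption 2.2 c) cannot be omitted.

a) Let $X_1=X_2=\{1,2,3\}$ and $g(x)=\mathbf 1_{\{x_1=2\}}+\mathbf 1_{\{x_2=2\}}-1$. This function is additive, hence submodular. Take

$$f_1=-(x_1-\theta(x_2))^2,\qquad f_2=-(x_2-\vartheta(x_1))^2,$$

where $\theta$ takes the values $\frac74,\frac74,3$ and $\vartheta$ the values $1,\frac94,\frac94$ at $1,2,3$. Both payoffs have increasing differences. The feasible best responses to $1,2,3$ are $2,1,3$ for player 1 and $1,3,2$ for player 2. There is no equilibrium point.

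b) For vector strategies, monotonicity of $g$ is not enough. Let two players choose $u,v\in\{0,1\}^2$, with $g=u_1+u_2-1$ and the supermodular payoffs

$$f_1=u_1(1+v_1)+u_2(1+v_2),\qquad f_2=v_1(2u_2-1)+v_2(2u_1-1).$$

An equilibrium point would have $u_1+u_2=1$ and $v=(u_2,u_1)$. But then player 1 gains by exchanging $u_1$ and $u_2$.

Whether monotonicity in each variable can be replaced by convexity in each variable in Corollary 3.5 is not settled here.

## 4. AN ALGORITHM TO APPROXIMATE AN EQUILIBRIUM POINT

The Round–Robin procedure of [6, 17, 18] ascends from the least feasible joint strategy. Here such a point may not exist. The following procedure starts anywhere in $D$, alternates directions, and uses the slack in its stopping rule.

### 4.1. Alternating Round–Robin optimization

**Algorithm 4.1.** Fix $\varepsilon,\delta\ge0$ and a point of $D$. Set $k=1$.

a) Carry out phase $k$, in which the players take turns in cyclic order. The player in turn finds an upper maximizer if $k$ is odd, and a lower maximizer if $k$ is even, chosen to keep the joint strategy in $D$. The player *moves* to it if the gain exceeds $\varepsilon$.

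b) End the phase after $n$ consecutive turns without a move. Call the resulting point $y^k$, and put $s_k=s(y^k)$.

c) If $k\ge2$ and $s_k\le s_{k-1}+\delta$, stop with output $y^k$. Otherwise increase $k$ by one and return to a).

Write $G=\max_Ds$ and $H=\max_D\sigma-\min_D\sigma$.

**Theorem 4.2.** Suppose that Assumptions 3.1 and 3.2 hold.

a) If $\varepsilon,\delta>0$, Algorithm 4.1 stops after at most $2+G/\delta$ phases, each of them finite. Its output $y$ satisfies

$$f_i(y_{-i},a)\le f_i(y)+2\varepsilon\tag{4}$$

for all $i$ and all $a\in L_i(y_{-i})$ with $g(y_{-i},a)\le\max\{g(y),-\delta\}$. If each $f_i$ is $\Lambda$-Lipschitz in $x_i$ on $D$ for the $\ell_1$ norm, there are at most $(2+G/\delta)\Lambda H/\varepsilon$ moves.

b) If $D$ is finite and $\varepsilon=\delta=0$, the algorithm stops at an equilibrium point.

c) In case b), suppose also that strategies are real, that each $x_i$ takes at most $q$ values on $\mathbb L$, and that $g(x)=\sum_ig_i(x_i)$. Then, whatever the values of the $f_i$ and $g_i$, the number of moves is at most

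$$n(q-1)\left(2+\frac{nq(q-1)}2\right).$$

*Proof.* Suppose that phase $k\ge2$ is ascending and terminates. The preceding phase was descending, so (3) gives $y^{k-1}\in S^-(s_{k-1},\varepsilon)$. By (P), this membership persists throughout phase $k$. The rule that ends the phase then gives

$$y^k\in S^-(s_{k-1},\varepsilon)\cap S^+(s_k,\varepsilon).\tag{5}$$

For a descending phase, (5) holds with the two signs exchanged.

a) The payoffs are uniformly continuous on $D$. Hence the moves, each of which gains more than $\varepsilon$, have $\ell_1$ lengths bounded away from zero. Within a phase these lengths add up to at most $H$, so the phase is finite. In the Lipschitz case it contains at most $\Lambda H/\varepsilon$ moves.

Whenever the algorithm continues after a phase $k\ge2$, one has $s_k>s_{k-1}+\delta$. Since $0\le s_k\le G$, there are at most $2+G/\delta$ phases.

At termination, put $r=\min\{s_{k-1},s_k\}$. Then $r\ge\max\{0,s(y)-\delta\}$, so every $a$ in the statement has cost at most $r$. Inequality (4) follows from (5) and Lemma 2.5.

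b) Each phase is finite, because its moves are strictly monotone. The numbers $s_k$ increase strictly until termination and belong to a finite set, so the algorithm stops. At that moment $s_k\le s_{k-1}$, and the output is an equilibrium point by (5) and (E).

c) Let $V$ be the set of positive numbers of the form $g_i(c)-g_i(a)$, where $a,c$ are strategies of player $i$. Then $|V|\le nq(q-1)/2$. If $0\le r\le r'$ and $V\cap(r,r']=\emptyset$, then $S^\pm(r)=S^\pm(r')$.

By (5) and (E), $y^k$ is therefore an equilibrium point as soon as $k\geq2$ and the possibly empty interval $(s_{k-1},s_k]$ contains no element of $V$. No move is made afterwards. Until then these intervals are disjoint, and each contains an element of $V$. So moves occur in at most $|V|+2$ phases, and each phase has at most $n(q-1)$ moves. □

The next result gives conditions under which the outputs approach exact equilibrium points.

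**Theorem 4.3.** Suppose that Assumptions 3.1 and 3.2 and condition i) of Theorem 3.4 hold. Suppose also that strategies are real, that the sections $L_i(x_{-i})$ are intervals, and that $g$ is strictly monotone on each section. Let $z^l$ be outputs of Algorithm 4.1 for positive tolerances $\varepsilon_l,\delta_l\to0$. Then $\{z^l\}$ has a limit point, and each of its limit points is an equilibrium point.

*Proof.* The sequence lies in the compact set $D$. Pass to a subsequence converging to a point $z$, and take $a\in A_i(z_{-i})$ with $a\ne z_i$.

Every $a'$ strictly between $z_i$ and $a$ satisfies $g(z_{-i},a')<0$. Choose $a^l\in L_i(z^l_{-i})$ with $a^l\to a'$. For large $l$, $g(z^l_{-i},a^l)\le-\delta_l$, so (4) gives

$$f_i(z^l_{-i},a^l)\le f_i(z^l)+2\varepsilon_l.$$

Letting first $l\to\infty$ and then $a'\to a$ yields $f_i(z_{-i},a)\le f_i(z)$. □

The last example shows that no fixed number of phases suffices, even for one linear constraint.

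**Example 4.4.** There are $p$ pairs of players with binary strategies $u_j,v_j$. Put $(\alpha_j,\beta_j)=(u_j,v_j)$ for odd $j$, and $(\alpha_j,\beta_j)=(1-u_j,1-v_j)$ for even $j$. The first player of pair $j$ receives $\alpha_j$, and the second receives $v_j(2u_j-1)$. The constraint function is

$$g=-1+\sum_{j=1}^p\big(j\alpha_j-(j+1)\beta_j\big).$$

**Lemma 4.5.** Example 4.4 satisfies the hypotheses of Corollary 3.5. From the point $\alpha=\beta=0$ there is exactly one path of feasible, strictly improving unilateral moves to an equilibrium point, and it changes direction $p-1$ times.

*Proof.* The payoffs have increasing differences, and $g$ is affine with value $-1$ at the initial point.

Suppose that $\alpha_h=\beta_h=1$ for $h<j$ and $\alpha_h=\beta_h=0$ for $h\ge j$. The slack is then $j$. The only profitable changes are those of $\alpha_h$ for $h\geq j$, and the change of $\alpha_h$ costs $h$. So only $\alpha_j$ can change. After it does, the slack is zero, and the only feasible profitable change is that of $\beta_j$. This leaves slack $j+1$.

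By induction, the pairs move in the order $1,\dots,p$, and an equilibrium point is reached only after the last pair. The odd pairs move upward and the even pairs downward. □

## REFERENCES

[1] E. Altman and Z. Altman: S-modular games and power control in wireless networks. IEEE Trans. Automat. Control *48* (2003), 839–842.

[2] H. Brézis and F. E. Browder: A general principle on ordered sets in nonlinear functional analysis. Adv. Math. *21* (1976), 355–364.

[3] Y.-K. Che, J. Kim, and F. Kojima: Monotone comparative statics without lattices. arXiv:1911.06442, version of 2026.

[4] G. Debreu: A social equilibrium existence theorem. Proc. Nat. Acad. Sci. U.S.A. *38* (1952), 886–893.

[5] F. Facchinei and C. Kanzow: Generalized Nash equilibrium problems. Ann. Oper. Res. *175* (2010), 177–211.

[6] R. M. Flores-Hernández and R. Montes-de-Oca: Noncooperative games with noncompact joint strategies sets: increasing best responses and approximation to equilibrium points. Kybernetika *47* (2011), 207–221.

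[7] J. W. Friedman and C. Mezzetti: Learning in games by random sampling. J. Econom. Theory *98* (2001), 55–84.

[8] B. Hao, H. Lee, R. Hildebrand, and C. Michini: Computing equilibria in integer programming games with shared constraints. arXiv:2610.04279 (2026).

[9] T. Harks and J. Schwarz: Generalized Nash equilibrium problems with mixed-integer variables. Math. Program. *209* (2025); arXiv:2107.13298.

[10] P. Jordan and M. Kamgarpour: Nash equilibria in games with playerwise concave coupling constraints: existence and computation. arXiv:2509.14032 (2025).

[11] N. S. Kukushkin, S. Takahashi, and T. Yamamori: Improvement dynamics in games with strategic complementarities. Internat. J. Game Theory *33* (2005), 229–238.

[12] P. Milgrom and J. Roberts: Rationalizability, learning, and equilibrium in games with strategic complementarities. Econometrica *58* (1990), 1255–1277.

[13] P. Milgrom and C. Shannon: Monotone comparative statics. Econometrica *62* (1994), 157–180.

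[14] P. R. Neary: Equilibrium envelopes in supermodular games. arXiv:2611.24614 (2026).

[15] J. B. Rosen: Existence and uniqueness of equilibrium points for concave n-person games. Econometrica *33* (1965), 520–534.

[16] S. Sagratella: Algorithms for generalized potential games with mixed-integer variables. Comput. Optim. Appl. *68* (2017), 689–717.

[17] D. M. Topkis: Equilibrium points in nonzero-sum n-person submodular games. SIAM J. Control Optim. *17* (1979), 773–787.

[18] D. M. Topkis: Supermodularity and Complementarity. Princeton University Press, Princeton, N. J. 1998.

[19] X. Vives: Nash equilibrium with strategic complementarities. J. Math. Econom. *19* (1990), 305–321.

[20] D. D. Yao: S-modular games, with queueing applications. Queueing Syst. *21* (1995), 449–475.

[21] L. Yu: Nash equilibria of games with generalized complementarities. arXiv:2407.00636 (2024).
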